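\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gain}{\sigma_{\min}^{(1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Overcomplete HMMs with Dense Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider hidden Markov models with $n$ states and $m\ll n$ output symbols. Sharan, Kakade, Liang and Valiant learned such models in polynomial time when the transition matrix is well conditioned, sparse and nearly free of short cycles, and the emissions are random. We show that sparsity is unnecessary. Their theorem holds with no bound on the degree, for a constant alphabet, whenever the $\ell_1$ condition number is at most $m^{1/20}$. For polylogarithmic alphabets we also remove the condition on cycles, and we allow worst-case emissions with random smoothing, or any incoherent emission matrix. Finally, we answer their open question: a cycle mixed with a random walk of large degree is learnable in polynomial time, even from binary outputs, provided the mixture is well conditioned.
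\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) is \emph{overcomplete} when its number of output symbols $m$ is far below its number of states $n$. A single output then says little about the state, so a learner has to pool a window of outputs. A window of length $O(\log_m n)$ takes only polynomially many values, which makes it the natural budget for an efficient method of moments.

Sharan, Kakade, Liang and Valiant \cite[Theorem 2]{SKLV} proved that such windows suffice under four assumptions. The transition matrix $T$ must be well conditioned, it must put little mass on short cycles, every state must have essentially at most $m^{1/16}$ successors, and the observation matrix $O$ must be random and sparse. They also showed that random walks on regular graphs of large degree cannot be learned from polynomially many samples. These walks are both dense and badly conditioned, and they asked which property is responsible. Their paper leaves three questions:
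\begin{enumerate}
\item Does a well-conditioned $T$ need to be sparse?
\item Is a cycle mixed with a dense random walk learnable when $m$ is constant?
\item Can a random $O$ be replaced by a smoothed one, or by a deterministic condition?
\end{enumerate}

\noindent\textbf{Our contributions.} Our main result deletes the degree assumption and keeps the other constants of \cite{SKLV}. Below, $T'$ is the time reversal of $T$, and $\gain(M)=\min_{x\ne0}\|Mx\|_1/\|x\|_1$.

\begin{thm}\label{thm:main}
There is an absolute constant $m_0$ with the following property. Fix $c\in(0,1]$, let $m_0\le m\le n$, and put $t=\lfloor15\log_m n\rfloor+1$. Suppose that:
\begin{enumerate}
\item[(i)] $\gain(T),\gain(T')\ge m^{-c/20}$.
\item[(ii)] Under both $T$ and $T'$, from any start, the first $t$ states include at least $10\log_m n$ distinct ones, except with probability $n^{-c}$.
\item[(iii)] Independently for each state $i$, a uniformly random set $S_i$ of $k$ symbols is drawn, where $2\le k\le m^{1/10}$, and $O_i=(1-\zeta_i)\xi_i+\zeta_i\nu_i$ with $\xi_i$ uniform on the simplex over $S_i$. The weight $\zeta_i\le\min\{n^{-c},1/m\}$ and the distribution $\nu_i$ are arbitrary functions of $i$ and $S_i$.
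\end{enumerate}
Then, with probability $1-o(1)$ over $O$, the parameters are learnable to error $\epsilon$ from windows of length $2t+1$, with $\poly(n,1/\epsilon)$ samples and time.
\end{thm}

Thus every state may send a constant fraction of its mass to polynomially many states while $m$ stays constant. The theorem of \cite{SKLV} also permits $c>1$, that is, worse conditioning in return for sparsity. We do not remove sparsity in that whole range. Our bound $\zeta_i\le1/m$ is an additional restriction only when $m>n^c$.

Theorem~\ref{thm:main} is a case of Theorem~\ref{thm:general}, which also covers emissions spread over half of the alphabet. Theorem~\ref{thm:nocycles} addresses the third question for alphabets of polylogarithmic size and above, with no assumption on degrees or cycles. Theorem~\ref{thm:cycle} answers the second question, posed as an open problem in \cite[Section 3.1]{SKLV}, for every $m\ge2$.

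\medskip\noindent\textbf{Technical contribution.} The analysis in \cite{SKLV} takes a union bound over pairs of hidden paths, which needs the degree to be small compared with $m$. We replace it by an exact identity that writes each coordinate of a vector as a weighted sum over paths of $T^{-1}$. The total weight depends only on the conditioning of $T$, so paths never have to be counted.

\medskip\noindent\textbf{Related work.} The classical spectral algorithms \cite{MR,HKZ} need $m\ge n$. Huang et al.\ \cite{HGKD} showed that logarithmic windows identify generic overcomplete models, and they analyzed the pure cycle with random emissions. We use the same tensor algorithm as \cite{HGKD,SKLV}, with the stability analysis of \cite{BCMV}. The closest later result is that of Bhaskara, Chen, Perreault and Vijayaraghavan \cite{BCPV}. They allow smoothed observation matrices and short cycles, but need observation dimension $m\ge n^{\Omega(1)}$ and degree at most $m^{1-\Omega(1)}$. Within that regime they tolerate any inverse-polynomial conditioning, which Theorems~\ref{thm:main}--\ref{thm:nocycles} do not.

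An invertible $T$ and distinct emissions give identifiability from windows of polynomial length \cite{AHL}. Conditioning of the multi-step likelihood matrix, which we prove, is taken as a hypothesis in work on revealing POMDPs \cite{LCSJ}. Guo et al.\ \cite{Guo} use distribution tests to build a left inverse for this matrix when one state is observed repeatedly. Our tests play a similar role for a moving state. Other work obtains guarantees from conditional samples \cite{KKMZ}, a stronger form of access than ours.

\medskip\noindent\textbf{Outline.} Section~\ref{sec:setup} fixes notation and explains the method. Section~\ref{sec:learn} gives the general learnability theorem, Section~\ref{sec:nocycles} removes the condition on cycles, and Section~\ref{sec:cycle} treats the open question. The main text contains sketches, and the appendices contain complete proofs.

\section{Setup and overview}\label{sec:setup}

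\subsection{Notation and preliminaries}

The matrices $T\in\R^{n\times n}$ and $O\in\R^{m\times n}$ are column stochastic, $O_i$ is the $i$th column of $O$, and $m\le n$. As in \cite{SKLV}, the chain is stationary and each stationary probability $\pi_i$ is at least $1/\poly(n)$. A sample is an independent window of outputs. Learning to error $\epsilon$ means returning, with high probability, all entries of $T$ and $O$ to within $\epsilon$ after a relabeling of the states. The number $n$ is known, and asymptotic statements refer to $n\to\infty$. Absolute values of vectors and matrices are taken entrywise.

For $\phi\in\R^m$, let $D(\phi)$ be the diagonal matrix with entries $\ip{\phi}{O_j}$. The \emph{likelihood matrix} $A=A^{(t)}\in\R^{m^t\times n}$ has as its $i$th column the law of the $t$ outputs that follow state $i$. Its row for the word $a_1\dots a_t$ is $\one^\top D(e_{a_t})T\cdots D(e_{a_1})T$. Let $B$ be the same matrix for $T'$. Multilinearity and marginalization give, for $s\le t$,
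\begin{equation}\label{eq:obs}
\bigl|\one^\top D(\phi_s)T\cdots D(\phi_1)Tx\bigr|\le\|Ax\|_1\prod_{u=1}^s\|\phi_u\|_\infty .
\end{equation}

\subsection{Method of moments}

The law of a window of length $2t+1$ is the tensor $\sum_iA_i\otimes B_i\otimes\pi_iO_i$. The following reduction is the one used in \cite{SKLV}. We recall its proof in Appendix~\ref{app:learn}.

\begin{lem}\label{lem:reduce}
Let $\gain(A),\gain(B)\ge s_0$, and let $\Delta=\min_{i\ne j}\|O_i-O_j\|_1$. Then the HMM is learnable to error $\epsilon$ from windows of length $2t+1$, with $\poly(n,m^t,1/s_0,1/\Delta,1/\epsilon)$ samples and time.
\end{lem}

\subsection{High-level proof strategy}

We must show that $\|Ax\|_1$ cannot be much smaller than $\|x\|_1$. Call $\phi$ a \emph{test for state $i$} if $\ip{\phi}{O_i}=1$. A good test has a small inner product with most other columns, so $D(\phi)$ preserves coordinate $i$ and damps the rest.

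Choose a sequence of states $g_0,\dots,g_t$, called a \emph{guide}. Starting from $x$, apply $T$ and then a test for $g_s$, for $s=1,\dots,t$. If $\|Ax\|_1$ is tiny, then by \eqref{eq:obs} the coordinates of each resulting vector sum to almost zero. The mass on the guide is therefore no larger than the mass off it, and the latter has just been damped. So the vector decays quickly along a typical guide.

On the other hand, tests leave the guide's own coordinate unchanged. The identity $x=T^{-1}Tx$ thus recovers $x(g_0)$ exactly from the final vectors, by summing over guides with weights from $T^{-1}$. These weights grow by at most $1/\gain(T)$ per step. If the damping is faster than this, $x$ must have been small.

\section{Learnability without a degree bound}\label{sec:learn}

\noindent\textbf{Assumptions.} For a length $t$ and parameters $\gamma,\ell,\delta,\beta$ and $\mu\le1$:
\begin{enumerate}
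\item \emph{Conditioning:} $\gain(T),\gain(T')\ge\gamma$.
\item \emph{Few short cycles:} Under both $T$ and $T'$, from any start, the first $t$ states include at least $\ell$ distinct ones, except with probability $\delta$.
\item \emph{Testable emissions:} There are tests $\phi_i$ for the states $i$, with $\|\phi_i\|_\infty\le\beta$, such that the pairs $\omega_i=(O_i,\phi_i)$ are independent. For $i\ne j$, almost surely,
\[
\E\bigl[|\ip{\phi_i}{O_j}|\bigm|\omega_i\bigr]\le\mu
\quad\text{and}\quad
\E\bigl[|\ip{\phi_i}{O_j}|\bigm|\omega_j\bigr]\le\mu .
\]
\end{enumerate}

\begin{thm}\label{thm:general}
Suppose Assumptions 1--3 hold with $\delta\le\frac14(\gamma/\beta)^t$. Except with probability $8n^2(2\beta/\gamma)^t\mu^{\ell/3}$ over $O$,
\[
\gain(A),\ \gain(B)\ \ge\ \frac1{2n}\Bigl(\frac{\gamma}{2\beta}\Bigr)^t .
\]
In that case the HMM is learnable to error $\epsilon$ from windows of length $2t+1$, with $\poly(n,(m\beta/\gamma)^t,1/\Delta,1/\epsilon)$ samples and time.
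\end{thm}

\noindent\emph{Proof sketch.} A guide that visits many states uses many independent tests, and the argument of Section~\ref{sec:setup} applies. A guide follows $T^{-1}$, however, and may stay in a small set even if $T$ has no short cycles. For such a guide we use the randomness of the hidden path instead. By Assumption 2 this path visits many states outside the small set, and each of them is damped in expectation. \hfill$\square$

\subsection{Examples}

\emph{Transitions.} Arrange the states in $L\ge t$ layers of equal size around a cycle. Move from each layer to the next by $\frac23\Id+\frac13U$, where the doubly stochastic matrix $U$ is arbitrary and may depend on the layer. Then $\gamma=1/3$, $\ell=t$ and $\delta=0$. Theorem~\ref{thm:main} applies with a constant alphabet, whatever the degrees are.

\emph{Emissions.} Let $m$ be even. Independently for each $i$, take a probability vector supported on the first $m/2$ symbols with entries at most $C/m$, and permute the alphabet uniformly at random. Let $S_i$ be the image of the first half, and put $\phi_i=2\cdot\one_{S_i}-\one$. Given either $\omega_i$ or $\omega_j$, the variable $\ip{\phi_i}{O_j}$ has mean zero and variance at most $2C/m$. Assumption 3 therefore holds with $\beta=1$ and $\mu=\sqrt{2C/m}$ (for $m\ge2C$), although these emissions are dense.

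\section{Learnability without a condition on cycles}\label{sec:nocycles}

For constant $m$, some condition on cycles is necessary \cite[Proposition 1]{SKLV}. For polylogarithmic $m$, conditioning is the only further property of $T$ that we need.

\begin{thm}\label{thm:nocycles}
Let $\gain(T),\gain(T')\ge\gamma$.
\begin{enumerate}
\item[(a)] \emph{Incoherent emissions.} Suppose each state $i$ has a test with $\|\phi_i\|_\infty\le\beta$ and $|\ip{\phi_i}{O_j}|\le\mu<\gamma/2$ for all $j\ne i$. Put $t=\lceil\log(2n)/\log(\gamma/2\mu)\rceil$. Then the HMM is learnable from windows of length $2t+1$ with $\poly(n,(m\beta/\gamma)^t,1/\epsilon)$ samples and time.
\item[(b)] \emph{Uniform emissions.} Suppose $m\ge\log^2n$, $\gamma\ge m^{-1/5}$, and the columns of $O$ are independent and uniform on the whole simplex.
\item[(c)] \emph{Smoothed emissions.} Suppose an adversary who knows $T$ picks a stochastic matrix $O^\circ$, and
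\[
O_i=(1-\rho)O_i^\circ+\frac\rho r\sum_{s=1}^re_{a_{i,s}}
\]
for independent uniform symbols $a_{i,s}$, where $\lceil12\log_mn\rceil\le r\le\rho\gamma m^{1/4}/2$.
\end{enumerate}
In cases (b) and (c), with probability $1-o(1)$ over $O$, the HMM is learnable from windows of length $O(\log_mn)$ with $\poly(n,1/\epsilon)$ samples and time.
\end{thm}

\noindent\emph{Proof sketch.} In (a), every test damps every other state, so it does not matter where the guide goes. Case (b) reduces to (a). In (c), step $s$ tests for the $s$th noise symbol of the guide's state, which provides new randomness even at a repeated state. \hfill$\square$

\medskip
For constant $\rho$ and $\gamma$, case (c) needs only $m\ge\log^4n$. Case (b) shows that degree alone does not explain the lower bound of \cite[Theorem 1]{SKLV}. That bound concerns a walk $U$ on a regular graph of large degree, with uniform emissions and polylogarithmic $m$. For $m\ge\log^2 n$, the lazy walk $\frac23\Id+\frac13U$ on the same graph is learnable.

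\section{A cycle mixed with a dense walk}\label{sec:cycle}

Let $P$ be the cyclic shift, $Pe_j=e_{j+1}$, and let $\sigma_{\min}$ denote the usual least singular value.

\begin{thm}\label{thm:cycle}
Fix $m\ge2$, $\alpha\in(0,1)$ and $\lambda\in(0,1]$. Let $T=(1-\alpha)P+\alpha U$, where $U$ is any doubly stochastic matrix with entries at most $n^{-\lambda}$. Draw the columns of $O$ independently from a fixed law under which some linear function of a column has a bounded density, for example the uniform law. With probability $1-o(1)$, the HMM is learnable from windows of length $O(\log n)$ with $\poly(n,1/\sigma_{\min}(T),1/\epsilon)$ samples and time.
\end{thm}

The walk on any simple regular graph of degree at least $n^\lambda$ is such a $U$. Since $P$ and $U$ preserve both $\one$ and $\one^\perp$, we have $\sigma_{\min}(T)\ge1-\alpha-\alpha\sigma_2(U)$, where $\sigma_2(U)\le1$ is the second singular value. So the bound is polynomial for every graph when $\alpha<1/2$, and for every $\alpha<1$ when $\sigma_2(U)=o(1)$. More generally, it is polynomial whenever $\sigma_{\min}(T)$ is approximately preserved, which is the premise of the question in \cite{SKLV}.

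\medskip\noindent\emph{Proof sketch.} Two symbols give too little damping for the previous argument, so we use cancellation. Guides now follow the cycle. Most tests are weak, but a constant number have mean zero, and a mean-zero test between two $U$-steps gains a factor $n^{-\lambda/2}$. This yields a matrix $F\approx\Id+E$ whose rows are controlled by \eqref{eq:obs}. The error $E$ need not be small. However, it is so spread out that $F$ cannot nearly annihilate both a vector and its image under a mean-zero test. \hfill$\square$

\section{Conclusion and future work}

For well-conditioned overcomplete HMMs, large degree is no obstacle to efficient learning. Our general theorems need the condition number to be at most a small power of $m$. It remains open whether binary outputs suffice for every constant condition number under Assumption 2. It also remains open whether smoothing of a worst-case observation matrix suffices when $m$ is constant.

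\appendix

\section{Proofs for Sections \ref{sec:setup} and \ref{sec:learn}, and Theorem \ref{thm:main}}\label{app:learn}

\subsection{Proof of Lemma \ref{lem:reduce}}

We use the following form of \cite[Theorem 2.3]{BCMV}. Let $M=\sum_{i=1}^nu_i\otimes v_i\otimes w_i$ have nonnegative factors with Euclidean norms in $[1/\Gamma,1]$. Suppose the matrices $(u_i)$ and $(v_i)$ have condition number at most $\Gamma$, and the vectors $w_i/\|w_i\|_2$ are pairwise at least $1/\Gamma$ apart. Then an efficient randomized algorithm recovers each rank-one term to error $\epsilon$, up to order. It needs the entries of $M$ to an accuracy that is inverse polynomial in $\Gamma$, $1/\epsilon$ and the dimensions.

Take $M=\sum_iA_i\otimes B_i\otimes\pi_iO_i$. The singular values of $A$ and $B$ lie in $[s_0m^{-t/2},\sqrt n]$, and the normalized columns of $O$ are at least $\Delta/(2\sqrt m)$ apart. Empirical frequencies provide the required accuracy. Summing the entries of a recovered term gives $\pi_i$, and marginalizing and normalizing it gives $A_i$ and $O_i$.

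Finally, $A=LT$, where $L_i=O_i\otimes A_i^{(t-1)}$ and $A^{(t-1)}$ is a marginal of $A$. Since $A$ is injective, $T$ is invertible, and $\|Ly\|_1\ge s_0\|T^{-1}y\|_1\ge s_0\|y\|_1$. Hence $T=L^\dagger A$ is recovered with polynomial loss of accuracy. \hfill$\square$

\subsection{The guide inequality}

This subsection is deterministic. Let $\gain(T)\ge\gamma$. For each state $i$ and time $s\in[t]$, let $\phi_{i,s}$ be a test for $i$ with $\|\phi_{i,s}\|_\infty\le\beta$. Put $K_s(i,j)=\ip{\phi_{i,s}}{O_j}$, so that $|K_s(i,j)|\le\beta$ and $\beta\ge1$. The weight of a guide $g=(g_0,\dots,g_t)\in[n]^{t+1}$ is
\[
w(g)=\prod_{s=1}^t\bigl|(T^{-1})_{g_{s-1},g_s}\bigr| .
\]
The columns of $|T^{-1}|$ sum to at most $1/\gamma$. Therefore
\begin{equation}\label{eq:weights}
\sum_{g:\,g_t=i}w(g)\le\gamma^{-t}\quad\text{for every }i,
\qquad\sum_gw(g)\le n\gamma^{-t}.
\end{equation}

We need two laws on paths $h=(h_1,\dots,h_t)$, neither of which depends on $O$. Under $\Prob_j$, the path is a $T$-walk from $h_0=j$. For the second law, let $Q_s=\frac12(\Id+e_{g_s}\one^\top)$, which is column stochastic. Under $\mathbb Q_{g,j}$, the state $h_1$ has law $Te_j$, and $h_{s+1}$ has law $TQ_se_{h_s}$ given the past. Define
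\begin{align*}
X(g,j)&=\sum_{h:\,h_t=g_t}\Prob_j(h)\prod_{s=1}^t|K_s(g_s,h_s)|,\\
Y(g,j)&=\sum_{h:\,h_s\ne g_s\ \forall s}\mathbb Q_{g,j}(h)\prod_{s=1}^t|K_s(g_s,h_s)| .
\end{align*}

\begin{lem}\label{lem:guide}
For a set $\mathcal G$ of guides, put
\[
\mathcal E_j=2^t\sum_{g\in\mathcal G}w(g)Y(g,j)+\sum_{g\notin\mathcal G}w(g)X(g,j).
\]
If $\max_j\mathcal E_j\le\frac12$, then $\gain(A)\ge(\gamma/2\beta)^t/(2n)$.
\end{lem}

\begin{proof}
Fix $x$. For a guide $g$, put $D_s=D(\phi_{g_s,s})$, $x_0^g=x$ and $x_s^g=D_sTx_{s-1}^g$. The vector $x_{s-1}^g$ does not depend on $g_s$, and $x_s^g(g_s)=(Tx_{s-1}^g)(g_s)$. So, with $g_0,\dots,g_{s-1}$ fixed,
\[
x_{s-1}^g(g_{s-1})=\sum_{g_s}(T^{-1})_{g_{s-1},g_s}\,x_s^g(g_s).
\]
Iterate, take absolute values and sum over $g_0$ to get
\begin{equation}\label{eq:expand}
\|x\|_1\le\sum_gw(g)\,|x_t^g(g_t)| .
\end{equation}

We bound $|x_t^g(g_t)|$ in two ways. Expanding the matrix product gives
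\begin{equation}\label{eq:X}
|x_t^g(g_t)|\le\sum_j|x(j)|\,X(g,j).
\end{equation}
For the second bound, let $D_s^\circ$ be $D_s$ with its $g_s$th entry set to zero, and let $y_s=D_s^\circ Tx_{s-1}^g$. The vectors $x_s^g$ and $y_s$ differ only at $g_s$, so
\[
x_s^g=y_s+(\one^\top x_s^g-\one^\top y_s)\,e_{g_s}.
\]
By \eqref{eq:obs}, $|\one^\top x_s^g|\le\beta^s\|Ax\|_1$. Hence, entrywise,
\[
|x_s^g|\le2Q_s|D_s^\circ|\,T\,|x_{s-1}^g|+\beta^s\|Ax\|_1\,e_{g_s}.
\]
The matrix $2Q_s|D_s^\circ|T$ has column sums at most $2\beta$. Also
\[
\one^\top(Q_t|D_t^\circ|T)\cdots(Q_1|D_1^\circ|T)e_j=Y(g,j).
\]
Unrolling the recursion and using $\sum_{s=1}^t(2\beta)^{t-s}\beta^s\le(2\beta)^t$ gives
\begin{equation}\label{eq:Y}
|x_t^g(g_t)|\le\|x_t^g\|_1\le2^t\sum_j|x(j)|\,Y(g,j)+(2\beta)^t\|Ax\|_1 .
\end{equation}

In \eqref{eq:expand}, use \eqref{eq:Y} for $g\in\mathcal G$ and \eqref{eq:X} for the other guides. By \eqref{eq:weights},
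\[
\|x\|_1\le\sum_j|x(j)|\,\mathcal E_j+n(2\beta/\gamma)^t\|Ax\|_1 .
\]
The first term on the right is at most $\|x\|_1/2$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

Take $\phi_{i,s}=\phi_i$. For fixed $g$ and $h$, form the graph with edges $\{g_s,h_s\}$ for all $s\in[t]$ with $g_s\ne h_s$. This graph is also used in \cite{SKLV}, for pairs of non-intersecting paths. If it contains a forest with $f$ edges, then
\begin{equation}\label{eq:forest}
\E\prod_{s=1}^t|\ip{\phi_{g_s}}{O_{h_s}}|\le\beta^t\mu^f .
\end{equation}
To see this, keep one factor for each edge of the forest and bound the others by $\beta$. A leaf $i$ occurs in exactly one remaining factor, so averaging over $\omega_i$ replaces that factor by at most $\mu$. Delete the leaf and repeat.

Let $\mathcal G$ consist of the guides for which $g_1,\dots,g_t$ include at least $2\ell/3$ distinct states. Let $g\in\mathcal G$, and let $h_s\ne g_s$ for all $s$. Then the graph has at least $2\ell/3$ non-isolated vertices, so a spanning forest has at least $\ell/3$ edges. Thus $\E\,Y(g,j)\le\beta^t\mu^{\ell/3}$.

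Now let $g\notin\mathcal G$. Write $X=X'+X''$, where $X'$ collects the paths $h$ with at least $\ell$ distinct states. Such a path visits more than $\ell/3$ states outside $\{g_1,\dots,g_t\}$. Choosing one edge at each of these states gives a forest of stars. Thus $\E\,X'(g,j)\le\beta^t\mu^{\ell/3}$.

The remaining paths have $\Prob_j$-probability at most $\delta$. Summing first over guides with $g_t=h_t$, we get from \eqref{eq:weights} that
\[
\sum_{g\notin\mathcal G}w(g)X''(g,j)\le\delta(\beta/\gamma)^t\le\tfrac14 .
\]

Consequently $\mathcal E_j\le\frac14+\mathcal E_j'$, where $\mathcal E_j'\ge0$ and $\E\,\mathcal E_j'\le n(2\beta/\gamma)^t\mu^{\ell/3}$. By Markov's inequality and a union bound, $\max_j\mathcal E_j\le\frac12$ except with probability $4n^2(2\beta/\gamma)^t\mu^{\ell/3}$. Lemma~\ref{lem:guide} then bounds $\gain(A)$. The same argument for $T'$ bounds $\gain(B)$, and Lemma~\ref{lem:reduce} finishes the proof. \hfill$\square$

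\subsection{Proof of Theorem \ref{thm:main}}

Let $\zeta=\min\{n^{-c},1/m\}$ and $\phi_i=\one_{S_i}/O_i(S_i)$, and take $\beta=1/(1-\zeta)$. Given $\omega_j$, the mean of $O_j(S_i)$ is $k/m$. Given $\omega_i$, it is at most $k/m+\zeta$. So Assumption 3 holds with $\mu=3m^{-9/10}$.

Take $\gamma=m^{-c/20}$, $\ell=10\log_mn$ and $\delta=n^{-c}$. Then $\beta^t=1+o(1)$ and $\gamma^{-t}\le n^{3c/4}m^{c/20}\le n^{4c/5}$. Hence $\delta\le\frac14(\gamma/\beta)^t$ for large $n$. The failure probability in Theorem~\ref{thm:general} is
\[
O\bigl(n^2\cdot2^t\,n^{4/5}\cdot3^{\ell/3}\,n^{-3}\bigr)=O\bigl(n^{-1/5+O(1/\log m)}\bigr),
\]
which is $o(1)$ if $m_0$ is large enough.

Given $S_i$ and $O_j$, a coordinate of $\xi_i$ in $S_i$ has density at most $k$. Therefore $\Prob[\|O_i-O_j\|_1\le n^{-4}]\le4kn^{-4}$, and $\Delta\ge n^{-4}$ with probability $1-o(1)$. Finally, $(m\beta/\gamma)^t=\poly(n)$. \hfill$\square$

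\section{Proofs for Section \ref{sec:nocycles}}

We prove Theorem~\ref{thm:nocycles} by applying Lemma~\ref{lem:guide}, with $\mathcal G$ the set of all guides, to both $T$ and $T'$. Lemma~\ref{lem:reduce} then gives the learning guarantee.

\medskip\noindent\emph{Case (a).} Here $Y(g,j)\le\mu^t$, so $\mathcal E_j\le n(2\mu/\gamma)^t\le\frac12$. Moreover $\Delta\ge(1-\mu)/\beta\ge1/(2\beta)$.

\medskip\noindent\emph{Case (b).} Write $O_i(a)=V_{ia}/\sum_{a'}V_{ia'}$ with independent standard exponential variables $V_{ia}$. The signs $\psi_i(a)=\operatorname{sign}(V_{ia}-\ln2)$ are unbiased, and $\E[\psi_i(a)V_{ia}]=\ln2$. By Bernstein's inequality, with probability $1-o(1)$, all $i\ne j$ satisfy
\[
\Bigl|\sum_aV_{ia}-m\Bigr|\le0.1m,\qquad
\sum_a\psi_i(a)V_{ia}\ge0.6m,\qquad
\Bigl|\sum_a\psi_i(a)V_{ja}\Bigr|=O\bigl(\sqrt{m\log n}\bigr).
\]
The tests $\phi_i=\psi_i/\ip{\psi_i}{O_i}$ then satisfy (a) with $\beta=2$ and $\mu=O(m^{-1/4})$. For large $n$ we have $\gamma/2\mu\ge m^{1/40}$, so $t=O(\log_mn)$.

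\medskip\noindent\emph{Case (c).} Let $t=\lceil12\log_mn\rceil\le r$, and take $\phi_{i,s}=e_{a_{i,s}}/O_i(a_{i,s})$ and $\beta=r/\rho$. Then $0\le K_s(i,j)\le\beta\,O_j(a_{i,s})$. We claim that if $h_s\ne g_s$ for all $s$, then
\[
\E\prod_{s=1}^tO_{h_s}(a_{g_s,s})\le m^{-t/2}.
\]

The $s$th factor is a convex combination of $O^\circ_{h_s}(a_{g_s,s})$ and the indicators of the events $a_{g_s,s}=a_{h_s,s'}$ for $s'\in[r]$. Expand the product and fix one term. Assign its $s$th factor to the variable $a_{g_s,s}$; these $t$ variables are distinct. Each factor averages to $1/m$ over its own variable and involves at most one other variable. Draw an arc from the former to the latter. There are no loops and all out-degrees are at most one, so the directed cycles are disjoint and have length at least two. Bound one factor on each cycle by $1$. At least $t/2$ factors remain, and they can be averaged one at a time in topological order. This proves the claim.

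It follows that $\E\,\mathcal E_j\le n(2\beta/\gamma)^tm^{-t/2}\le nm^{-t/4}\le n^{-2}$. So $\max_j\mathcal E_j\le\frac12$ except with probability $2/n$, and then $\gain(A)\ge m^{-t/4}/(2n)$.

Given $O_j$, at most one multiset of noise symbols for $i$ makes $\|O_i-O_j\|_\infty<\rho/2r$. Its probability is at most $(r/m)^r\le n^{-9}$. Hence $\Delta\ge\rho/2r\ge m^{-1/4}$ with probability $1-o(1)$. \hfill$\square$

\section{Proofs for Section \ref{sec:cycle}}

We prove Theorem~\ref{thm:cycle}. Notation is local to this appendix, states are read modulo $n$, and $\|\cdot\|$ is the Euclidean or spectral norm.

Center and rescale the linear function in the theorem. This gives $\phi$ with $\|\phi\|_\infty\le1$ such that the variables $z_j=\ip{\phi}{O_j}\in[-1,1]$ are independent and identically distributed, with mean zero, variance $v>0$ and bounded density. Put
\[
Z=D(\phi),\qquad\kappa=\frac{\alpha}{1-\alpha},\qquad N=\frac{T}{1-\alpha}=P+\kappa U .
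\]
For a small constant $\theta\in(0,\frac12]$, set
\[
r=\Bigl\lceil\frac{15}\lambda\Bigr\rceil,\quad
\eta=\frac\lambda{100r},\quad
b=\Bigl\lfloor\frac{\eta\log n}{2\log(2+2\kappa)}\Bigr\rfloor,\quad
t_0=\Bigl\lceil\frac{16\log n}{\theta v}\Bigr\rceil,\quad
q=\Bigl\lceil\frac{(r+2)t_0}{b}\Bigr\rceil,\quad t=qb .
\]
Then $q=O(1)$, $(2+2\kappa)^{2b}\le n^\eta$, $(2r+1)b\le t_0$ and $t\le(r+3)t_0$.

\subsection{Two concentration lemmas}

For an interval $I\subseteq[t]$, let $\Lambda_I(j)=\prod_{s\in I}(1+\theta z_{j+s}^2)$.

\begin{lem}\label{lem:good}
If $\theta$ is small enough, then with probability $1-o(1)$, for all $i\ne j$ and all intervals $I\subseteq[t]$:
\begin{enumerate}
\item[(a)] $\Lambda_I(j)\le n^{2\eta}\Lambda_I(i)$;
\item[(b)] if $|I|\ge t_0$, then $\prod_{s\in I}(1+\theta z_{i+s}z_{j+s})\le n^{-4}\Lambda_I(i)$;
\item[(c)] any $b$ consecutive states include a state $l$ with $|z_l|\ge1/\log n$.
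\end{enumerate}
\end{lem}

\begin{proof}
The variable $\log\Lambda_I(j)$ is a sum of at most $t$ independent terms in $[0,\theta]$, and its mean does not depend on $j$. By Hoeffding's inequality, it deviates from its mean by $\eta\log n$ with probability at most $2\exp(-2\eta^2\log^2n/(t\theta^2))=n^{-\Omega(1/\theta)}$.

In (b), the logarithm of the product divided by $\Lambda_I(i)$ is at most $\theta S$, where $S=\sum_{s\in I}(z_{i+s}z_{j+s}-z_{i+s}^2/2)$. The sum $S$ has mean $-v|I|/2$. It depends on at most $2|I|$ variables, each of which can change it by at most $5$. By McDiarmid's inequality, $S\le-v|I|/4$ except with probability $\exp(-v^2|I|/400)\le n^{-v/(25\theta)}$. In that case $\theta S\le-4\log n$.

For small $\theta$, a union bound gives (a) and (b). Part (c) fails with probability at most $n\cdot O(1/\log n)^b=o(1)$.
\end{proof}

\begin{lem}\label{lem:sandwich}
Let $\psi:[-1,1]\to[-1,1]$ satisfy $\E\,\psi(z_j)=0$, and let $H$ be a set of states. For $j\in H$, let $a_j,a_j'$ be fixed vectors of norm at most $n^{-\lambda/2}$, with $\sum_ja_ja_j^\top\preceq\Id$ and $\sum_ja_j'a_j'^\top\preceq\Id$. Let $C_j$ be matrices of a common size that are functions of $z$. Suppose that, among the $z_l$ with $l\in H$, the matrix $C_j$ involves only those at cyclic distance between $1$ and $t$ from $j$. If all dimensions are $n^{O(1)}$, then with probability $1-n^{-\omega(1)}$,
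\[
\Bigl\|\sum_{j\in H}\psi(z_j)\,a_ja_j'^\top\otimes C_j\Bigr\|\le n^{-\lambda/2+o(1)}\max_j\|C_j\| .
\]
\end{lem}

\begin{proof}
We use the standard coloring device for locally dependent sums \cite{Janson}. Split $H$ into at most $2t+1$ classes, each with pairwise distances above $t$. Fix a class and condition on all variables outside it. This fixes the matrices $C_j$ of the class; let $C$ be their largest norm. The summands are now independent and centered.

The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} concerns independent centered $d_1\times d_2$ matrices $M_j$ of norm at most $R$. It states that
\[
\Prob\Bigl[\Bigl\|\sum_jM_j\Bigr\|\ge y\Bigr]\le(d_1+d_2)\exp\Bigl(-\frac{y^2/2}{V+Ry/3}\Bigr),
\]
where $V=\max\{\|\sum_j\E M_jM_j^\top\|,\|\sum_j\E M_j^\top M_j\|\}$. Here $R=Cn^{-\lambda}$ and $V\le C^2n^{-\lambda}$. Take $y=Cn^{-\lambda/2}\log n$ and add up the classes.
\end{proof}

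The rows of $U$ satisfy the hypotheses on $a_j$ and $a'_j$, and so do its columns. So do the square roots of the entries in any one column, viewed as vectors in $\R^1$. We will apply Lemma~\ref{lem:sandwich} polynomially many times, and we work on the event that all these bounds and Lemma~\ref{lem:good} hold.

\subsection{An approximate left inverse}

Fix a state $i$, and cut $[t]$ into $q$ blocks of length $b$. In each block, \emph{mark} the first time $s$ with $|z_{i+s}|\ge1/\log n$. The marks $s_1<\dots<s_q$ form the \emph{pattern} of $i$. The pattern is determined by $z_{i+1},\dots,z_{i+t}$, and there are at most $b^q=n^{o(1)}$ possible patterns. With $s_0=0$, call the intervals $(s_{p-1},s_p]$ \emph{segments}. Each has length less than $2b$. For $s\le s_q$, define
\[
D_s=\frac{Z}{z_{i+s}}\quad\text{if $s$ is marked},\qquad
D_s=\frac{\Id+\theta z_{i+s}Z}{1+\theta z_{i+s}^2}\quad\text{otherwise}.
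\]
Let $F$ be the matrix whose $i$th row is $\one^\top D_{s_q}N\cdots D_1N$. By \eqref{eq:obs},
\begin{equation}\label{eq:cost}
\|Fx\|\le\sqrt n\,\Bigl(\frac2{1-\alpha}\Bigr)^t(\log n)^q\,\|A^{(t)}x\|_1\le n^{O(1)}\|A^{(t)}x\|_1 .
\end{equation}

For an interval $I\subseteq[s_q]$, put $K_I(j)=\prod_{s\in I}(D_s)_{j+s,j+s}$. Then
\begin{equation}\label{eq:K}
K_I(i)=1,\qquad|K_I(j)|\le n^{\eta+o(1)},\qquad
|K_I(j)|\le n^{-4+o(1)}\ \text{ if }j\ne i\text{ and }|I|\ge t_0 .
\end{equation}
If $I$ contains no marks, this follows from Lemma~\ref{lem:good} and the inequality $(1+\theta zz')^2\le(1+\theta z^2)(1+\theta z'^2)$. Marks replace at most $q$ factors lying in $[\frac13,\frac32]$ by factors of size at most $\log n$, which costs $n^{o(1)}$.

\medskip\noindent\emph{Expansion by jump times.} Substitute $N=P+\kappa U$ in row $i$. A term is indexed by a set $J\subseteq[s_q]$ of \emph{jumps} and has coefficient $\kappa^{|J|}$. Write $N_s=U$ for $s\in J$, and $N_s=P$ otherwise. Suppose $J$ meets $k$ segments, and let $u_p\le u_p'$ be the first and last jumps in the $p$th of them. Put $u_0'=0$ and $u_{k+1}=s_q+1$. The term factors as
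\begin{equation}\label{eq:term}
\one^\top R_kW_kR_{k-1}\cdots W_1R_0 .
\end{equation}
Here $W_p=N_{u_p'}D_{u_p'-1}\cdots D_{u_p}N_{u_p}$ begins and ends with $U$, equals $U$ if $u_p=u_p'$, and contains only unmarked tests. The factor $R_p$ is the weighted shift
\[
R_pe_{j+u_p'}=K_{I_p}(j)\,e_{j+u_{p+1}-1},\qquad I_p=[\max(u_p',1),\,u_{p+1}-1].
\]
For $p\ge1$, the interval $I_p$ contains the mark that ends the segment of $u_p'$.

In both the $\ell_1$ and the $\ell_2$ operator norm, $W_p$ is bounded by $2^{2b}$ and $R_p$ by $n^{\eta+o(1)}$. The coefficients of the sets $J$ that meet $k$ segments sum to at most $2^q(1+\kappa)^{2bk}$. The product of all these bounds, summed over such $J$, is therefore at most
\begin{equation}\label{eq:crude}
n^{(2k+1)\eta+o(1)} .
\end{equation}

\medskip\noindent\emph{Cancellation at marks.} For $p\ge1$ we claim
\begin{equation}\label{eq:cancel}
\|UR_pU\|\le n^{-\lambda/2+\eta+o(1)},\qquad
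\|\one^\top R_pU\|_\infty\le n^{-\lambda/2+\eta+o(1)} .
\end{equation}
Fix a pattern, an interval $I_p$ and a mark $s\in I_p$. We have
\[
UR_pU=\sum_jK_{I_p}(j)\,(Ue_{j+u_{p+1}-1})(U^\top e_{j+u_p'})^\top .
\]
Write $K_{I_p}(j)=z_{j+s}C_{j+s}$, and set the scalars $C_{j+s}$ to zero unless $i$ has the given pattern. The argument for \eqref{eq:K} gives $|C_{j+s}|\le n^{\eta+o(1)}$. Also, $C_{j+s}$ depends only on $z_{i+1},\dots,z_{i+t}$ and on the $z_{j+s'}$ with $s'\in I_p\setminus\{s\}$. So Lemma~\ref{lem:sandwich} applies with $H$ the complement of $\{i+1,\dots,i+t\}$. Each of the $t$ omitted summands has norm at most $n^{-\lambda+\eta+o(1)}$. The same argument applies to each coordinate $\sum_jK_{I_p}(j)U_{j+u_p',l}$ of $\one^\top R_pU$, which proves \eqref{eq:cancel}.

\begin{lem}\label{lem:F}
We have $F=\Id+E+E'$, where $\|E'\|\le n^{-\lambda/3}$ and $E=\sum_{\mathbf s,J}\kappa^{|J|}E_{\mathbf s,J}$. The sum is over patterns $\mathbf s$ and sets $J$ with $1\le k\le r$ and $|I_k|\ge t_0$. Row $i$ of $E_{\mathbf s,J}$ is zero unless $i$ has pattern $\mathbf s$, and in that case it is
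\[
e_{i+u}^\top UD_{u-1}N_{u-1}\cdots D_1N_1,\qquad u=\max J .
\]
\end{lem}

\begin{proof}
First let $k>r$. Apply \eqref{eq:cancel} to $R_p$ for each odd $p<k$. These $\lfloor k/2\rfloor$ applications use disjoint pairs $W_p,W_{p+1}$. By \eqref{eq:crude}, the terms with this $k$ contribute to row $i$ a vector of norm at most
\[
n^{1/2+(2k+1)\eta-(\lambda/2)\lfloor k/2\rfloor+o(1)}\le n^{0.76-0.23\lambda k+o(1)}\le n^{-2}.
\]

Now let $k\le r$. The intervals $I_0,\dots,I_k$ have total length at least $t-b-2br\ge(r+1)t_0$. Let $p$ be the largest index with $|I_p|\ge t_0$. By \eqref{eq:K}, $R_p$ is within $n^{-4+o(1)}$ of $e_{i+u_{p+1}-1}e_{i+u_p'}^\top$. Making this replacement in all terms changes row $i$ by at most $n^{1/2-4+(2r+1)\eta+o(1)}\le n^{-2}$. The errors so far form a matrix of norm $O(n^{-3/2})$.

After the replacement, \eqref{eq:term} becomes
\[
\chi\cdot e_{i+u_p'}^\top W_pR_{p-1}\cdots W_1R_0,\qquad
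\chi=\one^\top R_kW_k\cdots R_{p+1}W_{p+1}\,e_{i+u_{p+1}-1},
\]
where empty products are identities. If $p=k$, then $\chi=1$. These terms give $\Id$ when $k=0$, and $E$ when $k\ge1$.

If $p<k$, bound $\chi$ using the second estimate in \eqref{eq:cancel} for $R_k$, and $\ell_1$ operator norms for the other factors. The term is then dominated entrywise by $2^{2bk}n^{-\lambda/2+(k+1)\eta+o(1)}$ times row $i$ of
\[
P^{-u_p'}N_{u_p'}\cdots N_1 .
\]
This matrix is doubly stochastic, so it has norm one, and it depends only on $J$ and the pattern. Summing over both, the terms with $p<k$ form a matrix of norm at most $n^{-\lambda/2+(2r+1)\eta+o(1)}$. Since $(2r+1)\eta\le0.03\lambda$, the lemma follows.
\end{proof}

\subsection{The remaining error}

\begin{lem}\label{lem:E}
$\|E^\top ZE\|\le n^{-\lambda/3}$ and $\|E^\top(Z^2-v\,\Id)E\|\le n^{-\lambda/3}$.
\end{lem}

\begin{proof}
Fix $(\mathbf s,J)$ as in Lemma~\ref{lem:F}, with $u=\max J$. Define $y_s(l)=z_l$ if $s$ is marked in $\mathbf s$, and $y_s(l)=(1,\sqrt\theta\,z_l)$ otherwise. If $i$ has pattern $\mathbf s$, then
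\[
(D_s)_{ll}=\frac{\ip{y_s(i+s)}{y_s(l)}}{\|y_s(i+s)\|^2}.
\]
For such $i$, put $c_i=\bigotimes_{s<u}y_s(i+s)/\|y_s(i+s)\|^2$. For all other $i$, put $c_i=0$. The vector $c_i$ is a function of $z_{i+1},\dots,z_{i+t}$ and has dimension at most $2^t=n^{O(1)}$.

Define a linear map $\Phi$, the same for all $i$, as follows. Start with $x\in\R^n$. For $s=1,\dots,u-1$, apply $N_s$ to the first tensor factor, and then apply the map $e_l\otimes\omega\mapsto e_l\otimes\omega\otimes y_s(l)$. By construction,
\[
(E_{\mathbf s,J}\,x)_i=\ip{U^\top e_{i+u}\otimes c_i}{\Phi x}.
\]

Along an interval $I_p$ with $p<k$, the first tensor factor is only shifted between tests. So this part of $\Phi$ has norm at most $\max_j\Lambda_{I_p}(j)^{1/2}$. There are at most $2bk$ other steps, and each has norm at most $2$. Also,
\[
\|c_i\|\le(2\log n)^q\prod_{p<k}\Lambda_{I_p}(i)^{-1/2}.
\]
Lemma~\ref{lem:good}(a) now gives
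\begin{equation}\label{eq:balance}
\|\Phi\|\,\max_i\|c_i\|\le2^{2bk}n^{k\eta+o(1)} .
\end{equation}

Take a second pair $(\tilde{\mathbf s},\tilde J)$, and let $\psi(z)$ be $z$ or $z^2-v$. Then
\[
E_{\mathbf s,J}^\top\,\psi(Z)\,E_{\tilde{\mathbf s},\tilde J}
=\Phi^\top\Bigl[\sum_i\psi(z_i)\,(U^\top e_{i+u})(U^\top e_{i+\tilde u})^\top\otimes c_i\tilde c_i^\top\Bigr]\tilde\Phi .
\]
Lemma~\ref{lem:sandwich} applies to the bracket, with $H$ the set of all states. Combine it with \eqref{eq:balance}, multiply by $\kappa^{|J|+|\tilde J|}$, and sum over both pairs. The result is at most $n^{-\lambda/2+4r\eta+o(1)}\le n^{-\lambda/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycle}}

Suppose a unit vector $x$ has $\|Fx\|\le n^{-\lambda/3}$ and $\|FZx\|\le n^{-\lambda/3}$. By Lemma~\ref{lem:F}, $\|Ex+x\|$ and $\|EZx+Zx\|$ are both $o(1)$. Lemma~\ref{lem:E} then gives
\begin{align*}
\|Zx\|^2&=\ip{Ex}{ZEZx}+o(1)=o(1),\\
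\|Zx\|^2-v&=\ip{Ex}{(Z^2-v\,\Id)Ex}+o(1)=o(1).
\end{align*}
This contradicts $v>0$. Hence $\max\{\|Fx\|,\|FZx\|\}\ge n^{-\lambda/3}\|x\|$ for all $x$.

Put $x=Ty$. The vector $A^{(t+1)}y$ stacks the vectors $A^{(t)}D(e_a)Ty$ over all symbols $a$. So both $\|A^{(t)}Ty\|_1$ and $\|A^{(t)}ZTy\|_1$ are at most $\|A^{(t+1)}y\|_1$. Together with \eqref{eq:cost}, this yields
\[
\gain(A^{(t+1)})\ge n^{-O(1)}\sigma_{\min}(T).
\]

The stationary law is uniform, so $T'=(1-\alpha)P^{-1}+\alpha U^\top$. After the relabeling $j\mapsto-j$, this has the same form as $T$, and the same bound holds for $B$. Since $z_j$ has a bounded density, $\Delta\ge\min_{i\ne j}|z_i-z_j|\ge n^{-3}$ with probability $1-o(1)$. Finally, $m^{t+1}=\poly(n)$, and Lemma~\ref{lem:reduce} completes the proof. \hfill$\square$

\end{document}
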